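\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\coll}{\operatorname{coll}}
\newcommand{\Prob}{\operatorname{Prob}}

\title{Semidefinite Relaxation for Multi-Slot Mixed Binary Quadratically Constrained Quadratic Programs:\\ User-Independent Approximation Bounds and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Hong analyzed a semidefinite programming (SDP) relaxation of the following mixed binary problem: choose $Q$ beams in $N$-dimensional real or complex space, of least total power, so that each of $M$ users is served by a prescribed number of beams. Their approximation bounds grow with $M$. We study the smallest bound $\rho$ that holds for all $M$ when every user needs $P$ beams. It is finite exactly when $Q\ge N+P-1$, and it then equals $N$ if $P=1$. For $N,P\ge2$, $Q\ge N+P-1$ and $k=Q-N$, we prove that $\rho$ is at least an absolute constant times
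\[
\frac NP+\frac{N^2}{k^2}\min\Big\{\ln P,\frac kP\Big\}+\Big(\frac{Q}{Q-P+1}\Big)^{2/\nu},
\]
where $\nu=1$ in the real case and $\nu=2$ in the complex case. A rounding algorithm matches this bound, up to a factor depending only on $\gamma\in(0,1)$, whenever $Q-N-P+1\ge\gamma\min\{N,P\}^{1-\gamma}\max\{N,P\}^{\gamma}$. Finally, for $P\ge2$, $Q\ge N+P-1$ and $N\to\infty$, we show that $\rho=(1+o(1))N/P$ if and only if $P\ln P=o(\min\{N,k^2/N\})$.

\medskip
\noindent\emph{Key words:} mixed binary quadratic programming; semidefinite relaxation; approximation bound; multicast beamforming
\end{abstract}

\section{Introduction}
This paper asks how far the approximation bounds of \citet{XH} for two mixed binary quadratically constrained quadratic programs (MBQCQP) can be improved. Those bounds are free of the dimension but grow with the number of users. We determine when the dependence on the number of users can be removed and, outside a window just above that threshold, what must replace it.

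\medskip
\noindent{\bf The model.}
Let $\F$ be $\mathbb R$ or $\mathbb C$, let $h_1,\dots,h_M\in\F^N$ be nonzero, and let $P_i\in\{1,\dots,Q\}$. The general model of \citet{XH} is
\begin{align}
\min_{w_q\in\F^N,\ \beta}\quad&\sum_{q=1}^Q\|w_q\|^2\nonumber\\
{\rm s.t.}\quad&|w_q^Hh_i|^2\ge\beta_i^{(q)},\quad \beta_i^{(q)}\in\{0,1\}\quad\text{for all }i,q,\tag{P2}\label{P2}\\
&\textstyle\sum_{q}\beta_i^{(q)}\ge P_i\quad\text{for all }i.\nonumber
\end{align}
It describes a base station with $N$ antennas that uses the beam $w_q$ in time slot $q$. User $i$ has channel $h_i$ and must be served in at least $P_i$ slots. The relaxation is
\begin{align}
\min_{X^{(q)}\succeq0,\ \beta}\quad&\sum_{q=1}^Q\Tr X^{(q)}\nonumber\\
{\rm s.t.}\quad&h_i^HX^{(q)}h_i\ge\beta_i^{(q)},\quad 0\le\beta_i^{(q)}\le1\quad\text{for all }i,q,\tag{SDP2}\label{SDP2}\\
&\textstyle\sum_{q}\beta_i^{(q)}\ge P_i\quad\text{for all }i.\nonumber
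\end{align}
The two-slot model (P1) of that paper and its relaxation are equivalent to the case $Q=2$, $P_i=1$.

\medskip
\noindent{\bf The user-independent ratio.}
Write $v^{\rm P2}$ and $v^{\rm SDP2}$ for the optimal values. For a common priority $P_i=P$, define
\[
\rho=\rho(N,Q,P):=\sup_{M\ge1}\ \sup_{h_1,\dots,h_M}\ \frac{v^{\rm P2}}{v^{\rm SDP2}} .
\]
No rounding procedure can guarantee a factor below $\rho$, relative to \eqref{SDP2}, for all $M$. Throughout, we put
\[
k:=Q-N,\qquad s:=P-1,\qquad d:=Q-P+1,
\]
and we let $\nu=1$ if $\F=\mathbb R$ and $\nu=2$ if $\F=\mathbb C$.

For a single slot, \citet{LSTZ} showed that the worst-case ratio has order $M^2$ in the real case and $M$ in the complex case. For a common priority, the bounds of \citet{XH} are $27M^2P^2d/\pi$ and $12MPd/\sqrt\pi$, respectively. The best later bound known to us is $5M^{1/Q}$, proved by \citet{ZXJL} for $P=1$ and $\F=\mathbb C$. All these bounds tend to infinity with $M$, so they do not decide whether $\rho$ is finite.

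Our question is also related to convex geometry and frame theory. For $P=1$ and $\F=\mathbb R$, it amounts to a symmetric, quadratic version of the vertex index of the ball \citep{BL}; \citet{Iv} discusses a nonsymmetric quadratic version. The inequality needed in this case follows quickly from a theorem of \citet{BP}, and we claim no novelty for it. For $P\ge2$, the beams must remain effective after any $P-1$ of them are deleted. This resembles the erasure-robust frames of \citet{FM} and \citet{Wang}, which control condition numbers rather than the $P$th largest coefficient. Our Gaussian estimate is of the standard kind used there. It misses the optimal order when $P\ln P\ll k\ll N$, and for that range we use sparse linear equations of many different lengths. Combining subspaces designed for different scales is an idea of \citet{GLR}. \citet{GMM} showed that kernels of sparse random biregular matrices contain highly concentrated vectors.

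\medskip
\noindent{\bf Our Contributions.}
For $N,P\ge2$ and $Q\ge N+P-1$, define
\[
\Gamma(N,Q,P):=\frac NP+\frac{N^2}{k^2}\min\Big\{\ln P,\frac kP\Big\}+\Big(\frac Qd\Big)^{2/\nu}.
\]
Section 2 proves the following for both fields.
\begin{enumerate}
\item The ratio $\rho$ is finite exactly when $Q\ge N+P-1$, and $\rho(N,Q,1)=N$ for all $Q\ge N$ (Theorem \ref{t:exact}).
\item Whenever $\Gamma$ is defined, $\rho\ge c\,\Gamma$ for an absolute constant $c>0$ (Theorem \ref{t:lower}).
\item If $N,P\ge2$ and, for some $\gamma\in(0,1)$,
\begin{equation}\label{H}
Q-N-P+1\ \ge\ \gamma\min\{N,P\}^{1-\gamma}\max\{N,P\}^{\gamma},
\end{equation}
then $\rho\le C_\gamma\Gamma$ (Theorem \ref{t:upper}).
\item If $P\ge2$, $Q\ge N+P-1$ and $N\to\infty$, then $\rho=(1+o(1))N/P$ exactly when $P\ln P=o(\min\{N,k^2/N\})$ (Theorem \ref{t:free}).
\end{enumerate}
The last result has a direct interpretation. Serving every unit channel once takes power $N^2$. Serving every unit channel $P\ge2$ times takes asymptotically no more, provided that $P\ln P\ll N$ and that the number $k$ of spare slots is much larger than $\sqrt{NP\ln P}$. Neither condition can be weakened. Most of our work goes into the middle term of $\Gamma$, including its logarithm.

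\medskip
\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the $j$th coordinate vector. The restriction of $x$ to an index set $S$ is $x_S$, and $S^c$ is the complement of $S$. A vector is \emph{$s$-flat} if at most $s$ of its entries have modulus greater than $1$. We put $\eta_t=\sum_{i\le t}1/i$. The symbols $c_\gamma,C_\gamma$ denote positive constants that depend only on $\gamma$ and may change from line to line.

\section{Approximation Algorithm and Approximation Ratio Analysis}

\subsection{The Proposed Algorithm and Its Exact Ratio for $P=1$}
Call $W\in\F^{Q\times N}$ a \emph{$P$-cover} if, for every $h\in\F^N$, at least $P$ entries of $Wh$ have modulus at least $\|h\|$. Its \emph{power} is $\|W\|_F^2$. By homogeneity, $W$ is a $P$-cover if and only if
\begin{equation}\label{flat}
Wh\text{ is $s$-flat}\quad\Longrightarrow\quad\|h\|\le1 .
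\end{equation}
A $P$-cover is injective, and it remains a cover if zero rows are appended or $P$ is decreased. The algorithm in Table \ref{alg} adapts one fixed cover to the SDP solution. As in \citet{ZXJL}, the binary variables are chosen last.

\begin{table}[htb]
\centering
\caption{The Rounding Procedure}\label{alg}
\smallskip
\begin{tabular}{|p{0.9\textwidth}|}
\hline
S0: Fix a $P$-cover $W\in\F^{Q\times N}$. It does not depend on the channels.\\
S1: Solve \eqref{SDP2} and put $Y=P^{-1}\sum_qX^{(q)}$.\\
S2: Choose a unitary $U$ over $\F$ so that $Y$ and $UW^HWU^H$ have a common eigenbasis, in which their eigenvalues are oppositely ordered.\\
S3: Let $w_q$ be the $q$th column of $Y^{1/2}UW^H$.\\
S4: Put $\beta_i^{(q)}=1$ if $|w_q^Hh_i|\ge1$, and $\beta_i^{(q)}=0$ otherwise.\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{l:cover}
If $W$ has power $T$, the procedure returns a feasible solution of value at most $\frac{T}{NP}v^{\rm SDP2}$. The least power of a $P$-cover is $NP\rho$, and $\rho=\infty$ if no $P$-cover exists.
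\end{lemma}
\begin{proof}
The constraints of \eqref{SDP2} give $\|U^HY^{1/2}h_i\|\ge1$. The numbers $w_q^Hh_i$ are the entries of $WU^HY^{1/2}h_i$, so the output is feasible. By Chebyshev's sum inequality, its value is $\Tr(YUW^HWU^H)\le T\Tr Y/N=Tv^{\rm SDP2}/(NP)$.

Conversely, let $\rho<\infty$, and let $h_1,h_2,\dots$ be dense in the unit sphere. For the first $M$ of these channels, using the identity matrix in $P$ slots shows that $v^{\rm SDP2}\le NP$. Hence some $W_M$ with $\|W_M\|_F^2\le NP\rho$ serves each of them $P$ times. The $P$th largest modulus of an entry of $Wh$ is continuous in $(W,h)$. So every limit point of $(W_M)$ is a $P$-cover of power at most $NP\rho$.
\end{proof}

We use the following theorem of \citet{BP}: \emph{for every subspace $E\subseteq\mathbb R^n$, there is a random vector $\xi\in E\cap[-1,1]^n$ with $\mathbb E\langle\xi,y\rangle^2\ge\|y\|^2$ for all $y\in E$.}

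\begin{lemma}\label{l:bp}
Let $W\in\F^{Q\times N}$ be injective and let $V\subseteq\F^N$ be a subspace of dimension $n\ge1$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the form $\|Wg\|^2$ on $V$. Then some $g\in V$ satisfies
\[
\|Wg\|_\infty\le1,\qquad \|g\|^2\ge\sum_j\lambda_j^{-1}\ge n^2/\|W\|_F^2 .
\]
\end{lemma}
\begin{proof}
Regard $WV$ as a real subspace of $\mathbb R^{\nu Q}$. On it, the quadratic form $Wg\mapsto\|g\|^2$ has trace $\nu\sum_j\lambda_j^{-1}$. By the theorem, the form is at least this large at some point $Wg'$ of $[-1,1]^{\nu Q}$. Take $g=g'/\sqrt\nu$. The last inequality follows from the Cauchy--Schwarz inequality and $\sum_j\lambda_j\le\|W\|_F^2$.
\end{proof}

\begin{theorem}\label{t:exact}
The ratio $\rho(N,Q,P)$ is finite if and only if $Q\ge N+P-1$. It is always at least $N/P$, and $\rho(N,Q,1)=N$ for all $Q\ge N$.
\end{theorem}
\begin{proof}
If $Q<N+P-1$, then $d<N$. Any $d$ rows of $W$ then annihilate some $h\ne0$, and $Wh$ has at most $P-1$ nonzero entries. So no $P$-cover exists. If $Q\ge N+P-1$, take $W$ with every $N$ rows independent. Then $Wh$ has at least $Q-N+1\ge P$ nonzero entries for each unit $h$. By compactness, a multiple of $W$ is a $P$-cover.

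By \eqref{flat} and Lemma \ref{l:bp} with $V=\F^N$, every $P$-cover has power at least $N^2$. The matrix $\sqrt N I_N$ is a $1$-cover of power $N^2$. Now apply Lemma \ref{l:cover}.
\end{proof}

In particular, the worst-case ratio of (P1) is exactly $2$ for $N=2$ and is unbounded for each $N\ge3$.

\subsection{A Lower Bound on the Approximation Ratio for $P\ge2$}
By \eqref{flat}, we need long $s$-flat vectors in the range of a cover. We first find vectors with a few large entries and a small remainder, and then add many of them. Put
\[
\sigma:=\lceil s/2\rceil,\qquad \eta:=\eta_\sigma .
\]
Since $s\ge P/2$ and $\eta\ge\ln\frac{P+1}2\ge\frac12\ln P$, we have
\begin{equation}\label{seta}
s\eta\ge\tfrac14P\ln P .
\end{equation}
The logarithm in $\Gamma$ comes from the next lemma, whose proof runs matching pursuit \citep{MZ} and stops at a favorable step.

\begin{lemma}\label{l:mp}
Let $E\subseteq\F^n$ be a subspace and let $\Pi$ be the orthogonal projection onto $E^\perp$. Suppose that $\|\Pi e_j\|^2\le\alpha$ for all $j$, where $\alpha>0$. For every index $q$, there are $t\in\{1,\dots,\sigma\}$, a set $B\ni q$ and a vector $z\in E$ such that $|z_q|\ge(1-\|\Pi e_q\|^2)\sqrt{t\eta}/\alpha$ and
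\begin{equation}\label{spike}
|B|\le t,\qquad\|z_{B^c}\|_\infty\le1,\qquad\|z_{B^c}\|^2\le t\eta/\alpha .
\end{equation}
\end{lemma}
\begin{proof}
Put $a_j=\Pi e_j$, so that $r_j=a_j^Hr$ for $r\in E^\perp$. Start from $r^{(1)}=a_q$. Given $r^{(t)}$, let $\mu_t=\max_{j\ne q}|r^{(t)}_j|$, with $\mu_t=0$ if $n=1$. Stop if $\mu_t=0$. Otherwise, let $j_t$ attain the maximum and put
\[
r^{(t+1)}=r^{(t)}-r^{(t)}_{j_t}\,a_{j_t}/\|a_{j_t}\|^2 .
\]
Then $\|r^{(t+1)}\|^2\le\|r^{(t)}\|^2-\mu_t^2/\alpha$, so $\sum_t\mu_t^2\le\alpha^2$. Since $\sum_{t\le\sigma}1/(t\eta)=1$, some $t\le\sigma$ satisfies $\mu_t^2\le\alpha^2/(t\eta)$.

For this $t$, we have $r^{(t)}=\Pi y$, where $y_q=1$ and $y$ is supported on $B=\{q,j_1,\dots,j_{t-1}\}$. The vector $y-r^{(t)}$ lies in $E$ and equals $-r^{(t)}$ outside $B$. Also, $\|r^{(t)}\|^2\le\|a_q\|^2\le\alpha$ and $|r^{(t)}_q|\le\|a_q\|^2$. So $z=(y-r^{(t)})\sqrt{t\eta}/\alpha$ has the required properties.
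\end{proof}

Next we replace the hypothesis on $\Pi$ by a bound on the codimension. The tool is the radial isotropic scaling of \citet{Ba} and \citet{Fo}, which we prove in the form needed.

\begin{lemma}\label{l:scale}
Let $E\subseteq\F^Q$ have codimension $k\ge1$. Let $0<\alpha<1$, and let $I$ be an index set with $k\le\alpha|I|$. Then there are $t\in\{1,\dots,\sigma\}$, an index $q\in I$, a set $B\ni q$ and a vector $z\in E$ supported on $I$ that satisfy \eqref{spike} and $|z_q|\ge(1-\alpha)\sqrt{t\eta}/\alpha$.
\end{lemma}
\begin{proof}
Write $E=\{x:\sum_jx_ja_j=0\}$ with $a_j\in\F^k$. Let $\rank J$ denote the rank of $(a_j)_{j\in J}$. Choose a minimal nonempty $J\subseteq I$ with $r:=\rank J\le\alpha|J|$. We seek weights $\omega_j\in(0,1]$, $j\in J$, with $\omega_q=1$ for some $q$, such that
\[
E'=\Big\{z'\in\F^J:\sum_{j\in J}\omega_jz'_ja_j=0\Big\}
\]
satisfies the hypothesis of Lemma \ref{l:mp}. This suffices: apply that lemma to $E'$ and $q$, multiply the $j$th entry of the resulting vector by $\omega_j$, and extend by zero.

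If $r=0$, take $\omega_j=1$. Otherwise, identify the span of $(a_j)_{j\in J}$ with $\F^r$ and put
\[
\phi(u)=\ln\det\Big(\sum_{j\in J}e^{u_j}a_ja_j^H\Big)-\frac r{|J|}\sum_{j\in J}u_j,\qquad u\in\mathbb R^J.
\]
Adding a constant to all $u_j$ does not change $\phi$. Suppose that $\min_ju_j=0$, and let $J_\tau=\{j:u_j>\tau\}$. Expand the determinant by the Cauchy--Binet formula, and keep only the basis chosen greedily in order of decreasing $u_j$. This gives
\[
\phi(u)\ge{\rm const}+\int_0^{\max_ju_j}\Big(\rank J_\tau-\frac r{|J|}|J_\tau|\Big)\,d\tau .
\]
For $0\le\tau<\max_j u_j$, the set $J_\tau$ is a nonempty proper subset of $J$. By minimality the integrand is positive, and its possible values form a finite set. Hence $\phi(u)\to\infty$ as $\max_ju_j\to\infty$, and $\phi$ has a minimizer.

Shift the minimizer so that $\max_ju_j=0$, and put $\omega_j=e^{u_j/2}$. The gradient vanishes, so
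\[
\omega_j^2a_j^H\Big(\sum_{i\in J}\omega_i^2a_ia_i^H\Big)^{-1}a_j=\frac r{|J|}\le\alpha\qquad(j\in J).
\]
The left sides are the diagonal entries of the orthogonal projection onto $(E')^\perp$, as required.
\end{proof}

We now add such vectors while freezing the entries that have become large, a device familiar from discrepancy theory \citep{LM}.

\begin{lemma}\label{l:sum}
Let $p$ be an inner-product norm on a subspace $E\subseteq\F^Q$, let $\mu,\theta,f>0$, and put
\[
\Psi(x,S)=p(x)^2-\mu\|x_{S^c}\|^2 .
\]
Suppose that for every index set $F$ with $|F|\le s+f$, there are $t\in\{1,\dots,\sigma\}$, a set $B$ and a vector $z\in E$ with
\[
z_F=0,\qquad |B|\le t,\qquad\|z_{B^c}\|_\infty\le1,\qquad\Psi(z,B)\ge\theta t .
\]
Then there are $x\in E$ and $S$ with $|S|\le s$, $\|x_{S^c}\|_\infty\le2$ and $\Psi(x,S)\ge0$, such that
\[
\Psi(x,S)\ge\theta s/2\qquad\text{or}\qquad\|x_{S^c}\|^2>f .
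\]
\end{lemma}
\begin{proof}
Start from $x=0$, $S=\emptyset$ and $\tau=0$. We maintain $|S|\le\tau\le s$, $\|x_{S^c}\|_\infty\le2$ and $\Psi(x,S)\ge\theta\tau$.

While $\tau<s/2$ and $\|x_{S^c}\|^2\le f$, put $F=S\cup\{j:|x_j|>1\}$. Then $|F|\le s+f$, so the hypothesis supplies $t$, $B$ and $z$. Both vectors $x\pm z$ are bounded by $2$ outside $S\cup B$. By the parallelogram law,
\[
\tfrac12\big[\Psi(x+z,S\cup B)+\Psi(x-z,S\cup B)\big]\ge\Psi(x,S)+\Psi(z,B)\ge\theta(\tau+t).
\]
Choose the better sign, replace $S$ by $S\cup B$, and replace $\tau$ by $\tau+t\le2\sigma-1\le s$. The process stops because $\tau$ increases, and at that point the conclusion holds.
\end{proof}

\begin{lemma}\label{l:witness}
Let $P\ge2$, $Q\ge N+P-1$ and $k\le Q/8$. For every $P$-cover $W$ of power $T$, there are $h\in\F^N$ and $S$ with $|S|\le s$ such that $x=Wh$ satisfies
\[
\|x_{S^c}\|_\infty\le1,\qquad\|x_{S^c}\|^2\le\frac{64kT}{Q^2},\qquad T\|h\|^2\ge2^{-13}\frac{Q^3}{k^2}\min\{P\ln P,k\}.
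\]
\end{lemma}
\begin{proof}
Let $E$ be the range of $W$, which has codimension $k$. Put
\[
p(Wg)^2=\frac{2T}Q\|g\|^2,\qquad\alpha=\frac{4k}Q\le\frac12,\qquad\mu=\frac1{8\alpha},\qquad\theta=\frac\eta{8\alpha^2},\qquad f=\frac Q8 .
\]
Given $F$ with $|F|\le s+f$, let $I$ consist of the indices outside $F$ whose rows in $W$ have squared norm at most $2T/Q$. Since $s\le k\le Q/8$, we have $|I|\ge Q/2-Q/4=k/\alpha$. Lemma \ref{l:scale} provides $t,q,B,z$. As $q\in I$, we have $p(z)\ge|z_q|$, and therefore
\[
\Psi(z,B)\ge\frac{t\eta}{4\alpha^2}-\frac{t\eta}{8\alpha^2}=\theta t .
\]
Thus Lemma \ref{l:sum} applies. Let $x=Wh$ be half of the vector it provides. Then $\|x_{S^c}\|_\infty\le1$, so $\|h\|\le1$ by \eqref{flat}. The inequality $\Psi(x,S)\ge0$ gives $\|x_{S^c}\|^2\le p(x)^2/\mu\le64kT/Q^2$. Finally,
\[
\frac{8T}Q\|h\|^2=p(2x)^2\ge\min\{\theta s/2,\mu f\}=\frac{Q^2}{256k^2}\min\{s\eta,k\},
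\]
and \eqref{seta} gives the last assertion.
\end{proof}

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that $\rho(N,Q,P)\ge c\,\Gamma(N,Q,P)$ for all $N,P\ge2$ and $Q\ge N+P-1$.
\end{theorem}
\begin{proof}
We bound $\rho$ below by a multiple of each term of $\Gamma$. Theorem \ref{t:exact} handles the first term. Let $W$ be a $P$-cover of power $T=NP\rho$.

If $k>Q/8$, the second term is at most $N^2/(kP)\le8N/P\le8\rho$. If $k\le Q/8$, it is at most $2^{13}\rho$, by Lemma \ref{l:witness} and $\|h\|\le1$.

For the third term, let $h$ be uniform on the unit sphere. The variable $|e_1^Hh|^2$ has the beta distribution with parameters $\nu/2$ and $\nu(N-1)/2$. Its density gives $\Prob(|e_1^Hh|^2<y/N)\ge c_0y^{\nu/2}$ for $0<y\le1$ and $N\ge2$, with an absolute $c_0>0$. Take $y=\min\{1,NQ/(2T)\}$. At least $Q/2$ rows of $W$ have squared norm at most $2T/Q$. So the expected number of entries of $Wh$ of modulus below $1$ is at least $c_0Qy^{\nu/2}/2$. The number of such entries is always less than $d$. Hence $(c_0Q/(2d))^{2/\nu}\le1/y\le2\rho$, where the last step uses $P\le Q$ and $\rho\ge1$.
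\end{proof}

\subsection{Covers That Attain the Lower Bound}
We construct covers from subspaces that contain no long $s$-flat vector.

\begin{lemma}\label{l:frame}
Let $n\le Q$, and let $E\subseteq\F^n$ have dimension at least $N$. If every $s$-flat $x\in E$ satisfies $\|x\|^2\le R$, then $\rho(N,Q,P)\le R/P$.
\end{lemma}
\begin{proof}
Multiply an isometric embedding $\F^N\to E$ by $\sqrt R$ and append zero rows. By \eqref{flat}, the result is a $P$-cover of power $NR$.
\end{proof}

The next lemma is our main construction. It intersects the kernels of sparse systems whose row lengths grow first quadratically and then linearly. Step 2 adapts the collision argument of \citet{BGIKS}, so that each entry uses only the equations that are short compared with its modulus.

\begin{lemma}\label{l:sparse}
For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $n,k,s$ be any positive integers with $n\ge C_\gamma s$ and $\gamma s^{1-\gamma}n^\gamma\le k\le n$. Then $\F^n$ has a subspace $E$ of codimension at most $k$ in which every $s$-flat vector satisfies
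\[
\|x\|^2\le n+C_\gamma(n/k)^2\,s\ln(2s).
\]
\end{lemma}
\begin{proof}
Define the integers
\[
r=\lceil10/\gamma\rceil,\quad K=2001r^3,\quad\Lambda=4rs,\quad L=\lceil\eta_\Lambda\rceil,\quad m=\lceil6n/k\rceil,\quad V_0=4Kms,
\]
and put $m_\ell=m\ell\min\{\ell,L\}$ for $1\le\ell\le\Lambda$. We have $m\le7n/k$ and $s/k\le\gamma^{-1}(s/n)^\gamma$. So if $C_\gamma$ is large enough, then
\[
n\ge3s,\qquad\Lambda\le k/2,\qquad V_0+s\le n,\qquad2eV_0/n\le(s/n)^{\gamma/2}.
\]
For each \emph{level} $\ell\le\Lambda$, partition $\{1,\dots,n\}$ into $\lceil n/m_\ell\rceil$ groups of size at most $m_\ell$, and apply an independent uniformly random permutation. Let $E$ consist of the vectors whose entries sum to zero on every group. The number of equations is at most
\[
\Lambda+\frac nm\Big(\frac{\pi^2}6+\frac{\eta_\Lambda}L\Big)\le k .
\]

\noindent{\bf Step 1: Few collisions.}
Consider a set $J$ of size $t\in\{1,\dots,s\}$ and integers $D_j\in\{0,\dots,\Lambda\}$ for $j\in J$. Call $(J,D)$ \emph{light} if $\sum_{j\in J}\sum_{\ell\le D_j}m_\ell\le V_0$. Call a group of level $\ell$ \emph{active} if it contains some $j\in J$ with $D_j\ge\ell$. We claim that, with probability at least $1/2$, every light pair satisfies
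\begin{equation}\label{coll}
\coll(J,D):=\sum_{g\ {\rm active}}(|g\cap J|-1)\le rt\ln(es/t).
\end{equation}

Fix a light pair and put $t_\ell=|\{j:D_j\ge\ell\}|$. At each level $\ell$, reveal the positions of the members of $J$ in order of nonincreasing $D_j$. Then $\coll(J,D)$ counts the occasions on which a member lands in a group that already holds some $j$ with $D_j\ge\ell$. Given the past, each such event has probability at most $t_\ell m_\ell/(n-s)\le2t_\ell m_\ell/n$. These bounds sum to at most $2tV_0/n$. With $u=rt\ln(es/t)\ge t$, the Chernoff bound gives
\[
\Prob(\coll(J,D)\ge u)\le\Big(\frac{2etV_0}{nu}\Big)^u\le(s/n)^{5t\ln(es/t)} .
\]
A light pair has $\sum_jD_j\le V_0$. So the number of light pairs with $|J|=t$ is at most
\[
\binom nt\binom{V_0+t}t\le(en/t)^{2t}\le(n/s)^{4t\ln(es/t)} .
\]
The last inequality holds because $\ln(n/s)$ and $\ln(es/t)$ are both at least $1$. The failure probability is thus at most $\sum_{t\ge1}(s/n)^t\le1/2$. Fix partitions for which \eqref{coll} holds.

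\medskip
\noindent{\bf Step 2: A bound on the large entries.}
For $a\ge0$, let $D(a)$ be the number of levels with $m_\ell<a$, and put
\[
\psi(a)=\sum_{\ell\le\Lambda}\max\{a-m_\ell,0\},\qquad\Phi(x)=\sum_j\psi(|x_j|).
\]
Since $m_\ell/\ell$ is nondecreasing, $\sum_{\ell\le D(a)}m_\ell\le a(D(a)+1)/2$. Therefore
\begin{equation}\label{psi}
\psi(a)\ge\frac{a(D(a)-1)}2,\qquad\sum_{\ell\le D(a)}m_\ell\le m+3\psi(a).
\end{equation}
We claim that $\Phi(x)<Kms$ for every $s$-flat $x\in E$. If not, scale a counterexample down until $\Phi(x)=Kms$. It remains $s$-flat.

List $S=\{j:|x_j|>1\}$ as $j_1,j_2,\dots$ so that $a_i=|x_{j_i}|$ is nonincreasing, and put $D_{j_i}=D(a_i)$. By \eqref{psi}, the pair $(S,D)$ and all its initial segments are light. Let $c_i$ be the number of active groups that contain $j_i$ but whose first member from $S$ is not $j_i$. That first member alone decides whether a group is active. So \eqref{coll}, applied to initial segments, gives
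\begin{equation}\label{prefix}
\sum_{i\le t}c_i\le rt\ln(es/t)\le r\sum_{i\le t}\ln(es/i)\qquad(1\le t\le|S|).
\end{equation}

We have $\Phi(x)=\sum_i\sum_{\ell\le D(a_i)}(a_i-m_\ell)$. Consider a term in which $j_i$ is first in its group of level $\ell$. The entries of that group sum to zero, and those outside $S$ have total modulus at most $m_\ell$. So $a_i-m_\ell$ is at most the sum of the moduli of the later members of $S$ in the group. All such terms together are at most $\sum_ic_ia_i$. For each $i$ there are at most $c_i$ other terms, each at most $a_i$. By \eqref{prefix} and summation by parts,
\[
\Phi(x)\le2\sum_ic_ia_i\le2r\sum_ia_i\ln(es/i)\le\frac12\sum_ib_ia_i,\qquad b_i:=\lceil4r\ln(es/i)\rceil .
\]
Since $b_i\le\Lambda$ and $m_\ell\le m\ell^2$, we have $\psi(a_i)\ge\sum_{\ell\le b_i}(a_i-m_\ell)\ge b_ia_i-mb_i^3$. Hence $\Phi(x)\le\frac12\Phi(x)+\frac m2\sum_ib_i^3$, and so
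\[
\Phi(x)\le125r^3m\sum_{i\le s}\ln^3(es/i)\le125r^3ms\int_0^1\ln^3(e/y)\,dy=2000r^3ms .
\]
This contradicts $\Phi(x)=Kms$ and proves the claim.

\medskip
\noindent{\bf Step 3: The Euclidean norm.}
Let $a$ be the modulus of an entry of an $s$-flat $x\in E$. There are three cases.
\begin{itemize}
\item If $D(a)\le1$, then $a\le m_2\le4m$.
\item If $D(a)=\Lambda$, then $as\le\psi(a)\le Kms$ by \eqref{psi}, so $a\le Km$.
\item Otherwise $a\le m_{D(a)+1}\le3mL(D(a)-1)$, so $a^2\le6mL\psi(a)$ by \eqref{psi}.
\end{itemize}
At most $s$ entries have modulus above $1$, so $\|x\|^2\le n+K^2m^2s+6KLm^2s$. The lemma follows from $m\le7n/k$ and $L\le2+\ln(4rs)$.
\end{proof}

Gaussian matrices cover the remaining ranges.

\begin{lemma}\label{l:gauss}
Let $N,P\ge2$ and $Q\le3\max\{N,P\}$, and assume \eqref{H}. Then $\rho\le C_\gamma N^2/(kP)$ if $P\le N$, and $\rho\le C_\gamma(Q/d)^{2/\nu}$ if $P>N$.
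\end{lemma}
\begin{proof}
Let $G$ have independent standard Gaussian entries over $\F$. If $P\le N$, take $G$ of size $k\times Q$ and put $(a,b)=(k,s)$. If $P>N$, take $G$ of size $Q\times N$ and put $(a,b)=(d,N)$. In both cases, \eqref{H} gives
\begin{equation}\label{ab}
a-b=Q-N-P+1\ge\frac\gamma3\,b\,(Q/b)^\gamma\ge\frac{\gamma^2}3\,b\ln(eQ/b).
\end{equation}
In particular, $a\le C_\gamma(a-b)$ and $(eQ/b)^b\le C_\gamma^{a-b}$. Since $\mathbb E\|G\|\le3\sqrt Q$, the event $\|G\|\le6\sqrt Q$ has probability at least $1/2$.

Fix an $a\times b$ submatrix $G'$ and $0<\varepsilon<1$. For a unit vector $u$, the variable $\nu\|G'u\|^2$ is chi-square with $\nu a$ degrees of freedom. So $\Prob(\|G'u\|\le2\varepsilon\sqrt a)\le(4\varepsilon)^{\nu a}$. A net of the unit sphere with radius $\varepsilon\sqrt a/(6\sqrt Q)$ then yields
\[
\Prob\Big(\|G\|\le6\sqrt Q,\ \min_{\|u\|=1}\|G'u\|<\varepsilon\sqrt a\Big)\le\Big(\frac{18\sqrt{Q/a}}\varepsilon\Big)^{\nu b}(4\varepsilon)^{\nu a}\le(C_\gamma\varepsilon^\nu)^{a-b}.
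\]
We choose $\varepsilon$ so that these probabilities sum to at most $1/4$ over all $a\times b$ submatrices. With probability at least $1/4$, we then have $\|G\|\le6\sqrt Q$, and every such submatrix has least singular value at least $\varepsilon\sqrt a$.

\medskip
\noindent{\bf The Case $P\le N$.}
There are $\binom Qb\le C_\gamma^{a-b}$ submatrices, so $\varepsilon=c_\gamma$ works. Let $x\in\ker G$ be $s$-flat, and choose $S$ of size $s$ with $\|x_{S^c}\|_\infty\le1$. Then $\varepsilon\sqrt k\,\|x_S\|\le\|G\|\,\|x_{S^c}\|\le6Q$. Thus $\|x\|^2\le Q+36Q^2/(\varepsilon^2k)\le C_\gamma N^2/k$. Apply Lemma \ref{l:frame} to $\ker G$.

\medskip
\noindent{\bf The Case $P>N$.}
There are $\binom Qa\le(eQ/a)^{a-b}(eQ/b)^b\le(C_\gamma Q/d)^{a-b}$ submatrices, so $\varepsilon^\nu=c_\gamma d/Q$ works. An $s$-flat vector $x=Gh$ has $d$ entries of modulus at most $1$. Hence $\|h\|\le1/\varepsilon$ and $\|x\|^2\le36Q/\varepsilon^2\le108P/\varepsilon^2$. Apply Lemma \ref{l:frame} to the range of $G$.
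\end{proof}

\begin{theorem}\label{t:upper}
Let $N,P\ge2$ and $\gamma\in(0,1)$, and assume \eqref{H}. Then
\[
c\,\Gamma(N,Q,P)\le\rho(N,Q,P)\le C_\gamma\Gamma(N,Q,P).
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{t:lower}. If $Q>3\max\{N,P\}$, use only $3\max\{N,P\}$ slots. Condition \eqref{H} still holds, and Lemma \ref{l:gauss} gives $\rho\le C_\gamma(N/P+1)\le C_\gamma\Gamma$.

Now let $Q\le3\max\{N,P\}$. Lemma \ref{l:gauss} settles the case $P>N$. For $P\le N$, it gives $\rho\le C_\gamma(N/k)^2(k/P)$. So it remains to prove that $\rho\le C_\gamma[N/P+(N/k)^2\ln P]$.

By \eqref{ab}, we have $k\ge(\gamma/3)s(Q/s)^{\gamma/3}$. If $Q/s$ is at least the constant of Lemma \ref{l:sparse} for $\gamma/3$, apply that lemma with $n=Q$, and then apply Lemma \ref{l:frame}. Otherwise $k/P\le Q/s\le C_\gamma\ln P$, and the Gaussian bound suffices.
\end{proof}

For $P=2$, neither \eqref{H} nor randomness is needed. If $1\le k\le N$, split the $Q$ coordinates into $k$ groups of size at most $\lceil N/k\rceil+1$, and require each group to sum to zero. Lemma \ref{l:frame} gives $2\rho\le Q-1+\lceil N/k\rceil^2$. Together with Theorem \ref{t:lower} and monotonicity in $Q$, this shows that
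\[
\rho(N,N+k,2)=\Theta(N+N^2/k^2)\qquad\text{for all }N\ge2,\ k\ge1 .
\]

\subsection{When the Approximation Ratio Is Asymptotically $N/P$}

\begin{theorem}\label{t:free}
Consider a sequence of triples $(N,Q,P)$ with $N\to\infty$, $P\ge2$ and $Q\ge N+P-1$. Then $\rho(N,Q,P)=(1+o(1))N/P$ if and only if
\begin{equation}\label{cond}
P\ln P=o\big(\min\{N,k^2/N\}\big).
\end{equation}
\end{theorem}
\begin{proof}
{\bf Sufficiency.}
Put $k'=\min\{k,\lfloor N^{3/4}(P\ln P)^{1/4}\rfloor\}$. By \eqref{cond}, $k'=o(N)$ and $NP\ln P=o(k'^2)$. For large $N$, Lemma \ref{l:sparse} applies with $\gamma=1/2$, $n=N+k'$ and codimension at most $k'$. Lemma \ref{l:frame} gives
\[
P\rho\le N+k'+O(N^2P\ln P/k'^2)=(1+o(1))N .
\]
The reverse inequality is in Theorem \ref{t:exact}.

\medskip
For necessity, let $W$ be $P$-covers of power $T=(1+o(1))N^2$.

\medskip
\noindent{\bf Necessity of $P\ln P=o(N)$.}
Suppose that $P\ln P\ge\varepsilon N$ along a subsequence, where $0<\varepsilon<1$. Replacing $P$ by $\min\{P,\lceil N/\sqrt{\ln N}\rceil\}$ preserves this inequality for large $N$, so we may assume that $s=o(N)$.

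Let $\lambda_j$ be the eigenvalues of $W^HW$. Lemma \ref{l:bp} and \eqref{flat} give $\sum_j\lambda_j^{-1}\le1$. Hence
\[
\sum_j\frac{(\lambda_j-N)^2}{N\lambda_j}=\sum_j\Big(\frac{\lambda_j}N+\frac N{\lambda_j}-2\Big)=o(N).
\]
So all but $o(N)$ eigenvalues are at most $(1+o(1))N$. Let $E$ be the image under $W$ of the span of the corresponding eigenvectors. Then $\dim E=N-o(N)$, and by \eqref{flat},
\begin{equation}\label{star}
\|x\|^2\le(1+o(1))N\qquad\text{for every $s$-flat }x\in E .
\end{equation}

Fix $\kappa\in(0,1)$ so small that $1-2e^{-1/(32\ell)}\ge e^{-\ell/64}$ for $0<\ell\le\kappa$. Let $E'\subseteq E$ have dimension $n'\ge N/2$, and let $\ell_q$ be the squared norm of the projection of $e_q$ onto $E'$. We claim that $\ell_q\ge\kappa$ for some $q$, once $N$ is large.

Suppose not, and let $\xi$ be a standard Gaussian vector in $E'$. The real and imaginary parts of $\xi_q$ have variance at most $\ell_q$, and $\sum_q\ell_q=n'$. The inequality of \citet{Si} states that $\Prob(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Prob(|Z_i|\le t_i)$ for centered jointly Gaussian real variables $Z_i$. So, with probability at least $e^{-n'/32}$, all these real and imaginary parts lie in $[-1/4,1/4]$. The chi-square tail bound gives $\Prob(\|\xi\|^2\le n'/2)\le e^{-n'/16}$. Hence some $x=\sqrt8\,\xi$ has $\|x\|_\infty\le1$ and $\|x\|^2>2N$. This contradicts \eqref{star} and proves the claim.

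Apply Lemma \ref{l:sum} to $E$ with the Euclidean norm and with
\[
\mu=1+\kappa^2/2,\qquad\theta=\kappa^2\eta/2,\qquad f=N/4 .
\]
Here $\Psi(x,S)=\|x_S\|^2-\frac{\kappa^2}2\|x_{S^c}\|^2$. To check the hypothesis, let $|F|\le s+f$. The subspace $E'=\{x\in E:x_F=0\}$ has dimension at least $N/2$ for large $N$. Apply Lemma \ref{l:mp} to $E'$, with $\alpha=1$ and the index $q$ from the claim. It gives $|z_q|^2\ge\kappa^2t\eta$ and $\|z_{B^c}\|^2\le t\eta$, so $\Psi(z,B)\ge\theta t$. We obtain $x\in E$ and $S$ with $|S|\le s$, $\|x_{S^c}\|_\infty\le2$ and, by \eqref{seta},
\[
\|x_S\|^2\ge\min\{\kappa^2s\eta/4,\ \kappa^2N/8\}\ge\kappa^2\varepsilon N/16 .
\]

Let $y$ be an extreme point of the nonempty compact convex set $\{y\in E:y_S=x_S/2,\ \|y_{S^c}\|_\infty\le1\}$. At least $\dim E-s$ entries of $y$ outside $S$ have modulus $1$. Otherwise some nonzero vector of $E$ would vanish on $S$ and on all those entries, and $y$ could be moved along it in both directions. Thus $y$ is $s$-flat and $\|y\|^2\ge(1+\kappa^2\varepsilon/64-o(1))N$, contrary to \eqref{star}.

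\medskip
\noindent{\bf Necessity of $P\ln P=o(k^2/N)$.}
Suppose that $P\ln P\ge\varepsilon k^2/N$ along a subsequence. We already know that $P\ln P=o(N)$, so $k=o(N)$. For large $N$, Lemma \ref{l:witness} provides $x=Wh$ and $S$ with $|S|\le s$ and
\[
\|x_{S^c}\|_\infty\le1,\qquad\|x_{S^c}\|^2=o(N),\qquad\|h\|^2\ge2^{-13}\varepsilon-o(1).
\]
Fix $\tau\in(0,1)$. The set $S'=S\cup\{j:|x_j|>\tau\}$ has $o(N)$ elements. Lemma \ref{l:bp}, applied to $V=\{g:(Wg)_{S'}=0\}$, gives $g\in V$ with $\|Wg\|_\infty\le1$ and $\|g\|^2\ge1-o(1)$. Both vectors $W(h\pm(1-\tau)g)$ are $s$-flat. By \eqref{flat} and the parallelogram law,
\[
1\ge\|h\|^2+(1-\tau)^2\|g\|^2\ge2^{-13}\varepsilon+(1-\tau)^2-o(1).
\]
This is false for small $\tau$.
\end{proof}

The algorithm also handles unequal priorities $P_{\min}\le P_i\le P_{\max}$. Use a $P_{\max}$-cover in S0, and divide by $P_{\min}$ in S1. The proof of Lemma \ref{l:cover} then gives the ratio $(P_{\max}/P_{\min})\rho(N,Q,P_{\max})$. If the hypotheses of Theorem \ref{t:free} and condition \eqref{cond} hold for $P_{\max}$, this ratio is $(1+o(1))N/P_{\min}$. By Theorem \ref{t:exact}, that is asymptotically best possible over such instances.

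\section{Numerical Examples}
The values in this section come from closed formulas and the theorems above, not from simulation.

First consider (P1) with $\F=\mathbb R$, $N=2$, an even $M\ge4$, and $h_i=(\cos\frac{\pi i}M,\sin\frac{\pi i}M)^T$. Averaging the constraints shows that the SDP value is $2$, attained at $X^{(1)}=X^{(2)}=I/2$ and $\beta_i^{(q)}=1/2$. A beam serves a cyclically consecutive set of users, and serving $a\ge1$ of them requires power $\sec^2\frac{\pi(a-1)}{2M}$. A single beam therefore needs power $1/\sin^2\frac\pi{2M}>4$. By convexity, two beams do best by splitting the users equally. So the true ratio is $2/(1+\sin\frac\pi M)$, which tends to the value $2$ of Theorem \ref{t:exact}.

At the SDP solution above, the procedure of \citet{XH} assigns every user to the first slot. Its ratio is then at least $1/(2\sin^2\frac\pi{2M})$. Table \ref{ex} shows that, on these instances, the quadratic growth comes from that assignment rule and not from the relaxation.

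\begin{table}[htb]
\centering
\caption{Ratios for (P1) with $M$ equally spaced real channels and $N=2$}\label{ex}
\smallskip
\begin{tabular}{|r|cccc|}
\hline
$M$&True ratio&Table \ref{alg}, $W=\sqrt2I$&Best single beam&Bound $54M^2/\pi$\\
\hline
4&1.172&2&3.41&275\\
10&1.528&2&20.4&1719\\
100&1.939&2&2027&171887\\
\hline
\end{tabular}
\end{table}

Next let $P=\lceil\sqrt N\rceil$ and $N\to\infty$, over either field. Table \ref{ex2} shows how the ratio falls as spare slots are added. At $k=\lceil N^{3/4}\sqrt{\ln N}\rceil$ the ratio already has order $\sqrt N$, but by Theorem \ref{t:free} it is not asymptotic to $\sqrt N$.

\begin{table}[htb]
\centering
\caption{The ratio $\rho(N,N+k,\lceil\sqrt N\rceil)$}\label{ex2}
\smallskip
\begin{tabular}{|c|ccccc|}
\hline
$k$&$P-2$&$\lceil N^{2/3}\rceil$&$\lceil N^{3/4}\rceil$&$\lceil N^{3/4}\sqrt{\ln N}\rceil$&$\lceil N^{4/5}\rceil$\\
\hline
$\rho$&$\infty$&$\Theta(N^{2/3}\ln N)$&$\Theta(\sqrt N\ln N)$&$\Theta(\sqrt N)$&$(1+o(1))\sqrt N$\\
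\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
For a common priority $P$, the relaxation of \citet{XH} has a ratio bounded independently of the number of users exactly when $Q\ge N+P-1$. We have found this ratio exactly for $P=1$. For $N\ge2$, we have found it up to absolute constants when $P=2$, and up to a factor depending on $\gamma$ under \eqref{H}. For $P\ge2$, we have also characterized when it is asymptotic to $N/P$.

Two limitations remain. First, for $P\ge3$, the order of $\rho$ is not determined in the window just above $Q=N+P-1$ where \eqref{H} fails for every fixed $\gamma$. Theorem \ref{t:lower} holds there but need not be tight. Second, the lower bounds concern this relaxation with arbitrarily many users. They are not computational hardness results, and for moderate $M$ a bound that depends on $M$ may be smaller.

\end{document}
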